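# Min-sum p-clustering with given sizes in single-exponential time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nodes of a metric space are to be divided into $p$ clusters of given sizes so that the sum of the distances inside the clusters is minimum. Guttman-Beck and Hassin approximated this problem within a factor 2 in time $O(n^{p+1})$ for fixed $p$. For every fixed $\varepsilon>0$ we give a randomized $(2+\varepsilon)$-approximation algorithm whose running time is $2^{O(p)}$ times a polynomial in the input length. The sizes are arbitrary and are met exactly. Thus the algorithm is polynomial for $p=O(\log n)$. It also applies when the sizes are free, or are restricted to given sets. For given sizes, any finite error ratio with the exponent $p$ replaced by $p^{1-\gamma}$, $0<\gamma<1$, would solve 3SAT with $m$ clauses in time $2^{O(m^{1-\gamma})}$.

*Keywords:* Approximation algorithm; Min-sum clustering; Size constraints; Parameterized complexity

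## 1. Introduction

Let $V$ be a set of $n$ nodes with nonnegative rational distances $l(u,v)$ that are symmetric and satisfy the triangle inequality. Let $K_1,\dots,K_p\subseteq\{1,\dots,n\}$ be sets of permitted sizes. A partition $P_1,\dots,P_p$ of $V$ is *feasible* if $|P_i|\in K_i$ for every $i$, and we assume that one exists. The *min-sum $p$-clustering problem* (MCP) asks for a feasible partition that minimizes the sum of the distances between nodes of the same cluster. Given sizes correspond to $K_i=\{k_i\}$, and free sizes to $K_i=\{1,\dots,n\}$.

Guttman-Beck and Hassin [11] obtained a 2-approximation by trying every choice of $p$ centers and solving a transportation problem for each. Most later work concerns free sizes. For that version, Behsaz et al. [2] gave a polynomial $O(\log n)$-approximation, and Czumaj and Sohler [4] gave a $(4+\varepsilon)$-approximation in time $(p/\varepsilon)^{O(p)}n^{1+o(1)}$. Approximation schemes were given by Fernandez de la Vega et al. [8], in time $n^{3p}2^{O(\varepsilon^{-p^2})}$, and by Karthik et al. [14], in time nearly linear in $n$ and doubly exponential in $p$. For the related capacitated median problem, the algorithms of [1,3] depend on $p$ as $2^{O(p\log p)}$.

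Given sizes add a difficulty of their own. Even when the optimal centers are known, there are $p!$ ways to match the sizes to them. Rounding the sizes does not help, since an error of one node may change the cost from zero to a positive number. We show that this enumeration can be avoided with almost no loss in the ratio.

**Theorem 1.1.** *For every $0<\varepsilon\le 1/2$ there is a randomized algorithm for metric MCP that runs in time*
$$2^{O(p\,\varepsilon^{-3/2}\log^2(1/\varepsilon))}\,L^{O(1)},$$
*where $L$ is the input length. With probability at least $1/2$ it returns a feasible partition whose cost is at most $2+\varepsilon$ times the optimum.*

To our knowledge, no constant ratio was known for arbitrary given sizes in time $2^{O(p)}L^{O(1)}$. For free sizes, the theorem improves both the ratio and the dependence on $p$ in [4], though not the dependence on $n$. It does not improve the ratio 2 of [11], and the schemes of [8,14] are more accurate where their running time is affordable. Section 6 shows that the exponent is close to best possible under a complexity assumption on 3SAT.

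The main step is an approximation scheme for the problem in which the centers come from a short list. We collect the nodes into $O(p)$ bundles by drawing a random point from a polytope of dimension $O(p)$. The polytope does not depend on the cluster sizes. We then show that, with probability $2^{-O(p)}$, the bundles and clusters of some nearly optimal solution meet along a forest. Dynamic programming finds a solution at least as good.

Several ingredients come from earlier work. The comparison of clusters with stars is from [11]. Routing nodes through a few centers is used in [1], and our counting of nets is of the kind used for compressed net-trees [12]. The polytope step uses the classical volume argument for covering a convex body by small copies of itself. The dynamic program is in the style of Dreyfus and Wagner [6]. The density measure of Section 5 is related to those of Mettu and Plaxton [16] and of Dallal and Krauthgamer [5].

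For $X\subseteq V$ we write $l(v,X)=\sum_{u\in X}l(v,u)$, and $l(X)$ for the sum of the distances over unordered pairs in $X$. The optimal value of MCP is $opt$, and the value found by the algorithm is $apx$. Throughout, $\eta\le 1/100$ is the reciprocal of a positive integer.

## 2. The restricted star partitioning problem

Let $H\subseteq V$ be a nonempty set of $h$ *candidate centers*. After deleting duplicates, we may assume that they are at positive distances from each other. The *restricted star partitioning problem* (RSPP) asks for a feasible partition and centers $w_1,\dots,w_p\in H$ minimizing
$$\sum_{i=1}^p |P_i|\,l(w_i,P_i).$$
The centers need not be distinct, and $w_i$ need not belong to $P_i$. Denote the optimal value by $S_H$.

Theorem 1.1 follows from two facts:

- RSPP has an approximation scheme that is single-exponential in $p+h$.
- With probability $2^{-O(p)}$, a suitable random set $H$ has $O(p)$ nodes and satisfies $S_H\le(2+8\eta)opt$.

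The second fact is proved in Section 5. The first is the following theorem, whose proof is completed in Section 4.

**Theorem 2.1.** *A randomized algorithm with running time $2^{O(p+h\eta^{-1}\log^2(1/\eta))}L^{O(1)}$ finds, with probability at least $1/2$, a solution of RSPP of cost at most $(1+25\eta)S_H$.*

We will replace some distances by averages, so we need a slightly more general notion. A *distance table* is a nonnegative function $d$ on $V\times H$ such that
$$|d(u,w)-d(u,w')|\le l(w,w')\le d(u,w)+d(u,w') \tag{1}$$
for all $u\in V$ and $w,w'\in H$. The function $l$ is a distance table, and replacing rows $d(u,\cdot)$ by averages of rows preserves (1). The *$d$-cost* of a solution is $\sum_i|P_i|\sum_{u\in P_i}d(u,w_i)$.

For a nonempty $\Gamma\subseteq H$, let $\delta_\Gamma$ be its diameter and let $\sigma_\Gamma$ be the smallest distance between $\Gamma$ and $H\setminus\Gamma$, with $\sigma_H=\infty$. Call $\Gamma$ a *group* if
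$$\delta_\Gamma\le\eta^4\sigma_\Gamma .$$
In particular, $H$ and all singletons are groups. Fix a member $g_\Gamma$ of each group.

Given a distance table $d$, the *height* of $u$ over $\Gamma$ is $t_\Gamma(u)=d(u,g_\Gamma)$. The *segment* of $\Gamma$ is
$$Z_\Gamma=\{u:\ \delta_\Gamma/\eta^2\le t_\Gamma(u)\le\eta^2\sigma_\Gamma\}.$$
Nodes of smaller height are *below* the segment, and nodes of greater height are *above* it. From a node of $Z_\Gamma$, all members of $\Gamma$ are almost equally far, and all other candidates are much farther.

**Lemma 2.2.** *Any two groups are nested or disjoint. There are at most $2h$ groups, and they can be listed in polynomial time. For distinct groups $\Gamma$ and $\Gamma'$, the set $Z_{\Gamma'}$ lies entirely below or entirely above $Z_\Gamma$.*

**Proof.** Write $\delta,\sigma$ and $\delta',\sigma'$ for the parameters of the two groups. If $x\in\Gamma\cap\Gamma'$, $a\in\Gamma\setminus\Gamma'$ and $b\in\Gamma'\setminus\Gamma$, then
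$$\sigma'\le l(x,a)\le\delta<\sigma\le l(x,b)\le\delta',$$
a contradiction. The groups therefore form a laminar family, which has at most $2h$ members. Each group is a ball of $H$ around any of its members, so the groups are easily listed.

Let $u\in Z_{\Gamma'}$. There are three cases.

- If $\Gamma'\subsetneq\Gamma$, then $0<\sigma'\le\delta$, and $t_\Gamma(u)\le\eta^2\sigma'+\delta<\delta/\eta^2$.
- If $\Gamma\subsetneq\Gamma'$, then $0<\sigma\le\delta'$, and $t_\Gamma(u)\ge\delta'/\eta^2-\delta'>\eta^2\sigma$.
- If they are disjoint, then $e=l(g_\Gamma,g_{\Gamma'})\ge\max(\sigma,\sigma')$, and $t_\Gamma(u)\ge(1-\eta^2)e>\eta^2\sigma$. $\square$

## 3. Bundling the nodes

Let $U$ be the set of nodes that belong to no segment of the table $l$. We show that, for fixed $\eta$, these nodes can be reduced to $O(h)$ classes of identical nodes. If $U$ is empty, we take $d=l$ and go directly to the definition of bundles at the end of this section.

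Put $\rho_u=\min_{w\in H}l(u,w)$ and $M=4/\eta^2$.

**Lemma 3.1.** *If $u\in U$ then $\rho_u>0$, and there are two candidates within distance $M\rho_u$ of $u$ whose distance from each other exceeds $\eta^2\rho_u$.*

**Proof.** Let $\Gamma=\{w\in H:l(u,w)\le M\rho_u\}$, and suppose that $\delta_\Gamma\le\eta^2\rho_u$. This includes the case $\rho_u=0$. Every member of $\Gamma$ is then at a distance between $\rho_u$ and $2\rho_u$ from $u$. Hence $\sigma_\Gamma\ge(M-2)\rho_u\ge2\rho_u/\eta^2$. It follows that $\Gamma$ is a group and $u\in Z_\Gamma$, a contradiction. $\square$

For each integer $j$ let $r_j=(1+\eta)^j$. Order $H$ by farthest-first traversal [10]: start anywhere, and repeatedly add a candidate farthest from those already chosen. Let $N_j$ consist of the first candidate and of those whose distance from their predecessors exceeds $\eta^4r_j$. Then $N_{j+1}\subseteq N_j$. The members of $N_j$ are more than $\eta^4r_j$ apart, and every candidate is within $\eta^4r_j$ of $N_j$.

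A pair $\pi=(a,j)$ with $a\in N_j$ is *admissible* for $u\in U$ if
$$l(u,a)\le r_j\le 2\rho_u/\eta .$$
A *port* is a pair that is admissible for some node. Let $\Pi$ be the set of ports, and define
$$R(\pi,w)=r_j+l(a,w).$$

**Lemma 3.2.** *The number of ports is $O(h\eta^{-1}\log(1/\eta))$. Moreover, let $u\in U$ and $w\in H$.*

*(a) Every port $\pi$ admissible for $u$ satisfies $l(u,w)\le R(\pi,w)\le(5/\eta)\,l(u,w)$.*

*(b) Some port $\pi$ admissible for $u$ satisfies $R(\pi,w)\le(1+3\eta)\,l(u,w)$.*

**Proof.** Let $(a,j)$ be admissible for $u$. Since $2\eta^4r_j\le4\eta^3\rho_u<\eta^2\rho_u$, the two candidates of Lemma 3.1 have different nearest members in $N_j$. One of these members, say $a'$, differs from $a$. As $\rho_u\le r_j$, we have $l(a,a')\le(M+2)r_j$.

Let $J$ be the least integer with $\eta^4(1+\eta)^J\ge2(M+2)$, so that $J=O(\eta^{-1}\log(1/\eta))$. If $a\in N_{j+J}$, then $a'\in N_j\setminus N_{j+J}$. Different members of $N_{j+J}$ give different nodes $a'$, because they are more than $2(M+2)r_j$ apart. Thus at most $2|N_j\setminus N_{j+J}|$ ports have index $j$. A candidate belongs to at most $J$ of these differences, and so $|\Pi|\le2Jh$.

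The first inequality in (a) is the triangle inequality. The second follows from
$$R(\pi,w)\le2r_j+l(u,w) \tag{2}$$
and $r_j\le2l(u,w)/\eta$.

For (b), put $w^*=w$ if $l(u,w)\le\rho_u/\eta$. Otherwise let $w^*$ be a candidate nearest to $u$. Take the least $j$ with $r_j\ge(1+\eta)l(u,w^*)$, and let $a\in N_j$ be nearest to $w^*$. Then
$$l(u,a)\le \frac{r_j}{1+\eta}+\eta^4r_j\le r_j\le(1+\eta)^2l(u,w^*)\le\frac{2\rho_u}{\eta},$$
so $\pi=(a,j)$ is admissible. In the first case,
$$R(\pi,w)\le(1+\eta^4)r_j\le(1+3\eta)l(u,w).$$
In the second case $r_j\le(1+\eta)^2\eta\, l(u,w)$, and we apply (2). $\square$

A *routing* is a nonnegative matrix $\xi=(\xi_{u\pi})$, supported on admissible pairs, with $\sum_\pi\xi_{u\pi}=1$ for every $u\in U$. Its *load* is the vector $y$ given by $y_\pi=\sum_u\xi_{u\pi}$. Let $Y\subseteq\mathbb R^\Pi$ be the polytope of all loads.

Each $y\in Y$ gives a distance table as follows. Compute a basic solution $\xi$ of the transportation constraints that describe the routings with load $y$. Its support is a forest, so fewer than $|\Pi|$ nodes are split among several ports. For each port, the nodes routed entirely to it form a *class*. Each split node, and each node outside $U$, forms a class by itself. Let $d_y(u,w)$ be the average of $l(v,w)$ over the nodes $v$ in the class of $u$. By Lemma 3.2(a),
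$$d_y(u,w)\le R(\pi,w)\qquad\text{whenever }\xi_{u\pi}>0. \tag{3}$$

Fix an optimal solution $O_1,\dots,O_p$ of RSPP, with sizes $k_i$ and centers $w_i$. Route each $u\in O_i\cap U$ to the port given by Lemma 3.2(b) for $u$ and $w_i$. Call this routing $\xi^*$ and its load $y^*$.

**Lemma 3.3.** *If*
$$y\in(1-\eta^2)y^*+\eta^2Y, \tag{4}$$
*then some solution has $d_y$-cost at most $(1+8\eta)S_H$.*

**Proof.** By (4) there is a routing $\xi'$ such that $\bar\xi=(1-\eta^2)\xi^*+\eta^2\xi'$ has load $y$. Put $b_{\pi i}=\sum_{u\in O_i\cap U}\bar\xi_{u\pi}$. Then
$$\sum_i b_{\pi i}=y_\pi,\qquad \sum_\pi b_{\pi i}=|O_i\cap U|.$$
Apply Lemma 3.2(b) to $\xi^*$ and Lemma 3.2(a) to $\xi'$. This gives
$$\sum_\pi b_{\pi i}R(\pi,w_i)\le\Bigl(1+3\eta+\eta^2\cdot\frac5\eta\Bigr)\,l(w_i,O_i\cap U). \tag{5}$$

Now use the routing $\xi$ that defines $d_y$. Assign $u\in U$ to cluster $i$ to the extent
$$\sum_{\pi:\,y_\pi>0}\xi_{u\pi}\,b_{\pi i}/y_\pi ,$$
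and leave the other nodes in their optimal clusters. Every node is fully assigned, and cluster $i$ receives exactly $k_i$ units. By (3) and (5), with unit costs $k_id_y(u,w_i)$ this fractional assignment costs at most $(1+8\eta)S_H$. The transportation problem has an integral solution that is no more expensive. $\square$

**Lemma 3.4.** *In time $(2/\eta^2)^{O(|\Pi|)}L^{O(1)}$ we can draw a vector that satisfies (4) with probability at least $\frac12(\eta^2/2)^{|\Pi|}$.*

**Proof.** We use the sampling theorem of Dyer, Frieze and Kannan [7]. Suppose that a convex body is given by a membership oracle, an inscribed ball and a circumscribed ball. Then a point whose distribution is within variation distance $\beta$ of uniform can be generated to any prescribed precision. The time is polynomial in the dimension, the encoding lengths and $1/\beta$.

We work in the affine hull of $Y$; if $Y$ is a point there is nothing to prove. Linear programming provides the affine hull, the oracle and the two balls. Let the inscribed ball have center $c$ and radius $r$. The set
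$$(1-\eta^2)y^*+\tfrac12\eta^2(c+Y)$$
lies in $Y$ and has a fraction $(\eta^2/2)^{\dim Y}$ of its volume. Every point of the affine hull within distance $\eta^2r/2$ of this set satisfies (4). We sample to that precision, with $\beta=\frac12(\eta^2/2)^{|\Pi|}$. $\square$

Given $d=d_y$, define the *bundles* to be the nonempty segments of the table $d$, together with the nonempty classes that meet no such segment. A node outside $U$ keeps its row and so remains in a segment. The nodes of a class have equal rows, so a class that meets a segment is contained in it. By Lemma 2.2 the bundles partition $V$, and their number $q$ satisfies
$$q\le2h+2|\Pi|. \tag{6}$$
Order each segment by nondecreasing height over its group, and order the other bundles arbitrarily.

## 4. Forest solutions

Consider the bipartite graph that joins bundle $Q$ to cluster $i$ when $Q\cap P_i\neq\emptyset$. A solution is a *forest solution* if this graph is a forest and every $Q\cap P_i$ is an interval of $Q$.

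If all nodes of each bundle had equal rows, a basic solution of a transportation problem would give a forest solution at no loss. A segment, however, may contain many scales of height, and clusters of different sizes pay for height at different rates. To deal with this we first simplify the table.

**Lemma 4.1.** *There is a nonnegative function $D$ on $V\times H$, with $D(u,\cdot)$ determined by $d(u,\cdot)$, that has the following properties.*

*(a) $|D(u,w)-d(u,w)|\le\eta D(u,w)$.*

*(b) If $\Gamma$ is a group, $w\notin\Gamma$, and $t_\Gamma(u),t_\Gamma(v)\le\eta\sigma_\Gamma$, then $D(u,w)=D(v,w)$.*

*(c) If $u\in Z_\Gamma$ and $w\in\Gamma$, then $D(u,w)=t_\Gamma(u)$. If also $v\notin Z_\Gamma$, then*
$$1-3\eta\le\frac{D(v,w)-D(u,w)}{t_\Gamma(v)-t_\Gamma(u)}\le1+3\eta .$$

**Proof.** Say that a group $\Gamma$ *encloses* $u$ if $t_\Gamma(u)\le\eta\sigma_\Gamma$. The group $H$ encloses every node. By (1), two disjoint groups cannot enclose the same node. If $\Gamma'$ encloses $u$ and $\Gamma'\subsetneq\Gamma$, then
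$$t_\Gamma(u)\le\eta\sigma_{\Gamma'}+\delta_\Gamma\le2\delta_\Gamma , \tag{7}$$
so $\Gamma$ encloses $u$ too. Thus the groups enclosing $u$ form a chain that is closed upwards.

If some group encloses $u$ and does not contain $w$, take the largest such group $\Gamma$ and put $D(u,w)=l(g_\Gamma,w)$. Otherwise take the smallest group $\Gamma$ enclosing $u$; it contains $w$. Put $D(u,w)=t_\Gamma(u)$ if $\delta_\Gamma\le\eta t_\Gamma(u)$, and $D(u,w)=d(u,w)$ if not.

Property (a) follows from (1) in each case. In (b), both values are defined by the largest group that contains $\Gamma$ and does not contain $w$.

For (c) we omit the subscript $\Gamma$. If $\delta/\eta\le t(v)\le\eta\sigma$, then by (7) the smallest group enclosing $v$ is $\Gamma$, and $D(v,w)=t(v)$. This applies to $u$ as well. Two cases remain.

- If $t(v)<\delta/\eta$, then $t(v)<\eta t(u)$. Also $D(v,w)\le(t(v)+\delta)/(1-\eta)\le2\eta t(u)$, so $|D(v,w)-t(v)|\le2\eta t(u)$.
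- If $t(v)>\eta\sigma$, then $t(u)<\eta t(v)$ and $\delta<\eta^3t(v)$. By (a) and (1), $|D(v,w)-t(v)|\le2\eta t(v)$.

In both cases $|D(v,w)-t(v)|\le3\eta|t(v)-t(u)|$, as required. $\square$

**Lemma 4.2.** *For every solution of $d$-cost $C$ there is a forest solution with the same sizes and centers whose $d$-cost is at most $(1+15\eta)C$.*

**Proof.** Let the sizes be $k_i$ and the centers $w_i$. Round $k_i$ up to a power of $1+7\eta$, and call the result $\kappa_i$ the *rate* of cluster $i$. The sizes themselves are not changed. Among the partitions with these sizes choose one, $P$, that minimizes
$$\Phi(P)=\sum_i\kappa_i\sum_{u\in P_i}D(u,w_i).$$
By Lemma 4.1(a),
$$\Phi(P)\le\frac{1+7\eta}{1-\eta}\,C. \tag{8}$$

*Step 1: the structure of $P$.* Fix a group $\Gamma$. Call cluster $i$ *inner* if $w_i\in\Gamma$, and *outer* otherwise. Suppose that an inner cluster $i$ contains a node $u\in Z_\Gamma$. We claim the following.

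(i) Every node below $Z_\Gamma$ belongs to an inner cluster of rate at least $\kappa_i$.

(ii) No inner cluster of rate greater than $\kappa_i$ contains a node above $Z_\Gamma$.

(iii) If an outer cluster meets $Z_\Gamma$, then every node above $Z_\Gamma$ that belongs to an inner cluster has height greater than $\eta\sigma_\Gamma$.

For (i), let $v\in P_j$ be below the segment, and exchange $u$ and $v$. Put $\Delta=|t_\Gamma(u)-t_\Gamma(v)|>0$. By Lemma 4.1(c), cluster $i$ saves at least $(1-3\eta)\kappa_i\Delta$. If $j$ is outer, its cost is unchanged by Lemma 4.1(b). If $j$ is inner, its cost grows by at most $(1+3\eta)\kappa_j\Delta$. When $\kappa_j<\kappa_i$ this is less than the saving, since $(1+7\eta)(1-3\eta)>1+3\eta$. Optimality of $P$ gives (i).

For (ii), let $v$ be above the segment and belong to an inner cluster $j$ with $\kappa_j>\kappa_i$. The same exchange saves at least $(1-3\eta)\kappa_j\Delta$ and adds at most $(1+3\eta)\kappa_i\Delta$, again a contradiction.

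For (iii), exchange a violating node with a node of $Z_\Gamma$ in an outer cluster. The cost of the outer cluster is unchanged, and that of the inner cluster decreases.

*Step 2: making a forest.* Put $x_{Qi}=|Q\cap P_i|$. Consider the transportation problem with supplies $|Q|$ and demands $k_i$, using only the pairs with $x_{Qi}>0$. Call a pair $(Q,i)$ *special* if $Q=Z_\Gamma$ and $w_i\in\Gamma$ for some group $\Gamma$.

Give special pairs unit cost zero. For every other pair, $\kappa_iD(u,w_i)$ is the same for all $u\in Q$, either because the rows are equal or by Lemma 4.1(b). Use this value as the unit cost. Let $x'$ be a basic optimal solution. It is integral, its support is a forest, and it costs no more than $x$.

Cut each bundle into intervals of lengths $x'_{Qi}$. In a segment, give the lowest intervals to the inner clusters in order of nonincreasing rate, and the remaining intervals to the outer clusters. This defines a forest solution $P'$. The pairs that are not special contribute no more to $\Phi(P')$ than to $\Phi(P)$.

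*Step 3: the special pairs.* Fix a group $\Gamma$. If no inner cluster of $P$ meets $Z_\Gamma$, the same holds in $P'$. Otherwise let $\mu$ be the least rate of an inner cluster of $P$ that meets it.

For $\kappa>0$, let $\nu(\kappa)$ be the number of nodes of $Z_\Gamma$ in inner clusters of $P$ with rate at least $\kappa$. Define $\nu'(\kappa)$ in the same way for $P'$. Let $T(s)$ be the sum of the $s$ smallest heights in $Z_\Gamma$. The special pairs of this segment contribute
$$\text{at least }\int_0^\infty T(\nu(\kappa))\,d\kappa\ \text{ to }\Phi(P),\qquad\text{and exactly }\int_0^\infty T(\nu'(\kappa))\,d\kappa\ \text{ to }\Phi(P').$$

Every other bundle lies entirely below or entirely above $Z_\Gamma$, by Lemma 2.2 or by equality of rows. Also, a cluster meets a bundle in $P'$ only if it does so in $P$.

Let $\kappa>\mu$. If $\nu(\kappa)=0$, then $\nu'(\kappa)=0$. Otherwise, by (i) and (ii), the inner clusters of rate at least $\kappa$ contain all the nodes below the segment and none above it. This remains true in $P'$. Their total size is unchanged, so $\nu'(\kappa)=\nu(\kappa)$.

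For $\kappa\le\mu$ we have $\nu(\kappa)=\nu(\mu)$ and $\nu'(\kappa)=\nu'(\mu)$. If no outer cluster of $P$ meets the segment, both numbers equal $|Z_\Gamma|$, and the contribution does not grow.

Otherwise let $E_\Gamma$ be the set of nodes above the segment that belong, in $P$, to inner clusters of rate at least $\mu$. By (i), these clusters contain all the nodes below the segment in both partitions. Therefore $\nu'(\mu)\le\nu(\mu)+|E_\Gamma|$, and the contribution grows by at most
$$\mu\,|E_\Gamma|\,\eta^2\sigma_\Gamma .$$
We pay for this by charging $\kappa_i\eta^2\sigma_\Gamma$ to each $v\in E_\Gamma\cap P_i$.

It remains to add the charges. A node $v\in P_i$ is charged only by groups that contain $w_i$. These form a chain along which $\sigma_\Gamma$ grows by a factor of at least $\eta^{-4}$. By (iii), each of them satisfies
$$d(v,w_i)\ge\eta\sigma_\Gamma-\delta_\Gamma\ge\eta\sigma_\Gamma/2 .$$
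Hence the total charge to $v$ is at most $4\eta\kappa_id(v,w_i)$, and
$$\Phi(P')\le\bigl(1+4\eta(1+\eta)\bigr)\Phi(P).$$
The $d$-cost of $P'$ is at most $(1+\eta)\Phi(P')$. Together with (8) and $\eta\le1/100$, this proves the lemma. $\square$

**Lemma 4.3.** *In time $3^{p+q}L^{O(1)}$ we can find a solution whose $d$-cost is at most that of every forest solution.*

**Proof.** Let $A$ denote a set of bundles and $B$ a set of cluster indices. For an interval $I$ write $d(I,w)=\sum_{u\in I}d(u,w)$. We compute two tables.

- $G(A,B,I)$ is the cost of a partition of the nodes of $A$ and $I$ into clusters of permitted sizes, indexed by $B$. Here $I$ is empty or is an interval of a bundle outside $A$.
- $F(A,B,w,k,t)$ is the cost of a partition of the nodes of $A$ into such clusters and $t$ spare nodes. Each spare node $u$ pays $k\,d(u,w)$.

Set $G(\emptyset,\emptyset,\emptyset)=0$ and $F(\emptyset,\emptyset,w,k,0)=0$. The other entries are given by the next two recursions. Empty parts are allowed, and an entry with no valid choice is $\infty$. First,
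$$G(A,B,I)=\min\bigl\{G(A_0,B_0,I_0)+k\,d(I_1,w)+F(A_1,B_1,w,k,k-|I_1|)\bigr\}.$$
The minimum is over $i\in B$, $k\in K_i$, $w\in H$, divisions of $I$ into consecutive intervals $I_0,I_1$ with $|I_1|\le k$, partitions $A_0,A_1$ of $A$, and partitions $B_0,B_1$ of $B\setminus\{i\}$. Second,
$$F(A,B,w,k,t)=\min\bigl\{F(A_0,B_0,w,k,t-|I|)+k\,d(I,w)+G(A_1,B_1,I_1)+G(A_2,B_2,I_2)\bigr\}.$$
The minimum is over $Q\in A$, divisions of $Q$ into consecutive intervals $I_1,I,I_2$ with $|I|\le t$, partitions $A_0,A_1,A_2$ of $A\setminus\{Q\}$, and partitions $B_0,B_1,B_2$ of $B$.

Each recursion decreases $|A|+|B|$. By induction, every finite entry is the cost of a partition of the stated kind. We return the solution belonging to the entry of $G$ with all bundles, all indices and $I=\emptyset$.

Now take a forest solution, and root each of its trees at a cluster. The first recursion can remove a root cluster together with its descendants. When $I$ is a union of intervals given by a bundle to its children, it can remove the last of these children with its descendants. The second recursion can remove a child bundle $Q$ of a cluster: the cluster receives $I$, and the children of $Q$ receive $I_1$ and $I_2$. By induction, the forest solution is among those considered.

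Summed over all $A$ and $B$, the partitions in the first recursion number $O(3^{p+q})$. The same bound holds for the second if we combine its three terms two at a time, storing the intermediate minima. All other choices range over polynomially many values. $\square$

---

**Find_stars**$(H)$

1. Compute the groups, the set $U$ and the ports $\Pi$.
2. Repeat $2(2/\eta^2)^{|\Pi|}$ times:
   - Draw $y$ as in Lemma 3.4, and discard it if $y\notin Y$.
   - Compute $d_y$ and its bundles.
   - Find sizes $k_i$ and centers $w_i$ by Lemma 4.3.
   - Assign $V$ to clusters of sizes $k_i$ by solving the transportation problem with costs $k_i\,l(u,w_i)$.
3. Return the best solution found.

*Fig. 1. Procedure Find_stars.*

---

**Proof of Theorem 2.1.** We use the procedure in Fig. 1. By Lemma 3.4, with probability at least $1-1/e$ some iteration satisfies (4). By Lemmas 3.3, 4.2 and 4.3, the dynamic program in that iteration finds a solution of $d_y$-cost at most
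$$(1+8\eta)(1+15\eta)S_H\le(1+25\eta)S_H .$$
Permute the nodes of each class uniformly at random. The sizes are unchanged, and the expected $l$-cost of the permuted solution equals this $d_y$-cost. Hence the final transportation problem has no greater value. If $U$ is empty, Lemmas 4.2 and 4.3 apply directly with $d=l$.

The time bound follows from (6) and Lemmas 3.2, 3.4 and 4.3. $\square$

## 5. Clustering into p sets

We now choose the candidate centers. Let $O_1,\dots,O_p$ be an optimal solution of MCP, with sizes $k_i$. Assume that $opt>0$ and that we have a number $\lambda$ with
$$\eta\,opt/p\le\lambda\le2\eta\,opt/p. \tag{9}$$
For $v\in V$, let $m_v$ be the largest size of a set $X\subseteq V$ with $|X|\,l(v,X)\le\lambda$. It is at least 1, and it is found by sorting the distances from $v$. The *weight* of $v$ is $1/m_v$.

**Lemma 5.1.** *The total weight of $V$ is at most $W=4p/\sqrt\eta$.*

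**Proof.** For $v\in O_i$ put $c_v=l(v,O_i)/k_i$. Suppose that $m_v<k_i$. The $m_v+1$ nodes of $O_i$ nearest to $v$ are at average distance at most $c_v$ from it, so $(m_v+1)^2c_v>\lambda$. Thus in every case
$$\frac1{m_v}\le\frac1{k_i}+2\sqrt{c_v/\lambda}.$$
By the Cauchy–Schwarz inequality, $\sum_{v\in O_i}\sqrt{c_v}\le\sqrt{2l(O_i)}$. A second application, with (9), bounds the total weight by
$$p+2\sqrt{2p\cdot opt/\lambda}\le p+p\sqrt{8/\eta}\le W.\qquad\square$$

Call a node $w$ *good* for $O_i$ if
$$k_i\,l(w,O_i)\le2(1+\eta)\,l(O_i)+3\lambda .$$

**Lemma 5.2.** *For every $i$, the nodes that are good for $O_i$ have total weight at least $\eta/2$.*

**Proof.** The average of $k_il(v,O_i)$ over $v\in O_i$ is $2l(O_i)$. Call $v\in O_i$ *typical* if its value is at most $1+\eta$ times this average. Typical nodes are good, and by Markov's inequality there are at least $\eta k_i/2$ of them. If all of them have $m_v\le k_i$, we are done.

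Otherwise let $v_0$ be typical with $m_{v_0}>k_i$. For any node $v$, let $B(v)$ be the ball of radius $2\lambda/m_v^2$ around $v$. By the definition of $m_v$ and Markov's inequality, $|B(v)|\ge m_v/2$.

Start at $v_0$. As long as the ball of the current node $v$ contains a node $u$ with $m_u>2m_v$, move to $u$. The process stops at a node $v$ whose ball has weight at least $(m_v/2)/(2m_v)=1/4$.

The radii shrink by a factor greater than 4 at each move. Hence every $w$ in the last ball satisfies $l(w,v_0)\le\frac83\lambda/k_i^2$. Therefore $k_il(w,O_i)\le k_il(v_0,O_i)+3\lambda$, and $w$ is good. $\square$

**Lemma 5.3.** *Put each node $v$ into $H$ independently with probability $1/m_v$, and let $h_0=2W+p\log_2(4/\eta)+1$. With probability at least $\frac12(\eta/4)^p$,*
$$1\le|H|\le h_0\qquad\text{and}\qquad S_H\le(2+8\eta)\,opt.$$

**Proof.** By Lemma 5.2, $H$ contains a good node for a given $O_i$ with probability at least $1-e^{-\eta/2}\ge\eta/4$. Increasing events of independent variables are positively correlated [13]. Hence, with probability at least $(\eta/4)^p$, the set $H$ contains a good node for every cluster. Taking these nodes as centers gives
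$$S_H\le2(1+\eta)opt+3p\lambda\le(2+8\eta)opt.$$

By Lemma 5.1, $\mathbb E\,2^{|H|}=\prod_v(1+1/m_v)\le e^W$. Therefore
$$\Pr(|H|>h_0)\le e^W2^{-h_0}\le\tfrac12(\eta/4)^p .\qquad\square$$

**Proof of Theorem 1.1.** Put $\eta=1/\lceil100/\varepsilon\rceil$. For every set $P$ and every node $w$, the triangle inequality gives
$$l(P)\le|P|\,l(w,P). \tag{10}$$
Thus the MCP cost of a partition never exceeds its RSPP cost.

If the nodes occupy at most $p$ distinct locations, run Find_stars with one candidate at each location. This covers the case $opt=0$, where $S_H=0$.

A positive $opt$ lies between the smallest positive distance and $l(V)$. By successive doubling we try $L^{O(1)}$ values of $\lambda$, one of which satisfies (9). For each value we draw $4(4/\eta)^p$ sets $H$ as in Lemma 5.3, and run Find_stars on those with $1\le|H|\le h_0$. We return the partition of least MCP cost.

For the right $\lambda$, each trial succeeds in both Lemma 5.3 and Theorem 2.1 with probability at least $\frac14(\eta/4)^p$. Some trial therefore succeeds with probability at least $1-1/e$. In that case, by (10),
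$$apx\le(1+25\eta)(2+8\eta)\,opt\le(2+60\eta)\,opt\le(2+\varepsilon)\,opt .$$
Finally, $h_0=O(p/\sqrt\eta)$, so Theorem 2.1 gives the stated running time. $\square$

## 6. The dependence on p

With given sizes, even deciding whether $opt=0$ is a packing problem. The next reduction uses the standard encoding by digits (compare [9]). We include it to keep track of $p$.

**Theorem 6.1.** *A 3SAT formula with $m$ clauses can be transformed in polynomial time into an instance of metric MCP with given sizes and $p=O(m)$, such that $opt=0$ if and only if the formula is satisfiable.*

**Proof.** We start from monotone 1-in-3 SAT, to which 3SAT reduces by gadgets of constant size [17]. Let the resulting formula have $m'=O(m)$ clauses.

We first build a cubic multigraph with edge weights and vertex targets. For each occurrence $o$ of a variable, take vertices $A_o$ and $B_o$ with target 2, joined by an edge of weight 2. All other edges have weight 1. Arrange the occurrences of each variable in a cycle, and join $B_o$ to $A_{o'}$, where $o'$ follows $o$. For each clause take a vertex $C$ with target 1 and a vertex $C'$ with target 2. Join $C$ to $A_o$ and $C'$ to $B_o$ for the three occurrences $o$ in that clause.

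We ask for an orientation in which the weight entering each vertex equals its target. Suppose that the heavy edge of $o$ enters $A_o$. Then both light edges leave $A_o$, which forces the same direction on the heavy edge of the preceding occurrence. So each variable has two states. In one, all its occurrences send a unit to their vertices $C$ and nothing to $C'$. In the other, the roles are reversed. The required orientation therefore exists exactly when the formula has a 1-in-3 assignment.

Number the edges $1,\dots,E$, where $E=12m'$. Put $b=4E^3$ and
$$a_e=7(e+be^2+b^2e^3+b^3).$$
For each edge $e$, prescribe two clusters, of sizes $a_e$ and $a_e$ plus the weight of $e$. Thus $p=24m'$. For each vertex, create a location whose number of nodes is its target plus the sum of $a_e$ over its three edges. Distances are 0 within a location and 1 between locations. The weights and the targets both add up to $15m'$, so the prescribed sizes add up to $n$.

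The optimum is zero exactly when the sizes can be distributed among the locations so as to fill each of them. A location holds at most three clusters, so no carries occur in the sum of their sizes. Comparing digits shows that it holds exactly three, and that their edge numbers have the same first three power sums as the edges of its vertex. These are therefore the same edges. The remainder modulo 7 says that the additional weights add up to the target.

Directing each edge towards the location of its larger cluster now identifies the solutions of cost zero with the required orientations. $\square$

Thus, unless P = NP, no algorithm with running time polynomial in both $L$ and $p$ has a finite error ratio for given sizes. More strongly, a finite ratio in time $2^{O(p^{1-\gamma})}L^{O(1)}$, for a fixed $0<\gamma<1$, would decide 3SAT in time $2^{O(m^{1-\gamma})}$. For deterministic algorithms this contradicts the Almost-Exponential Time Hypothesis [15, Hypothesis 3 and Lemma 4]. For randomized algorithms it contradicts the randomized form of that hypothesis.

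We do not know whether a ratio smaller than 2 is possible in time $2^{O(p)}L^{O(1)}$.
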